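\documentclass[pra,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\fQ}{f_\mathrm{Q}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Encoding cost of universal quantum Fourier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exponential data encoding gives a quantum circuit every frequency of an $M$-variate Fourier series of degree $d$ with about $M\log_3(2d+1)$ Pauli encoding gates. We determine how many gates are needed to output every bounded series of this degree when the observable is bounded too. For one variable, $\lceil\log_2d\rceil+1$ gates do so exactly and with no loss of amplitude, which is within one gate of the optimum for fixed weights. The same construction performs exact quantum signal processing with $2\log_2d+O(1)$ power queries, and this is optimal up to the additive constant. For many variables, the cost outgrows the logarithm of the model dimension. At constant amplitude, a single encoding layer needs $\log_2d+\frac12\log_2M+O(1)$ gates per variable, and circuits of unrestricted depth, width and weights need $\Theta(M\log(Md))$ gates in total. With any fixed number of gates per variable, some series of degree one can be output only with exponentially small amplitude. The proof rests on a lower bound for sums of squares with arbitrary frequency sets.
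\end{abstract}

\maketitle

\section{Introduction}

A quantum machine-learning model that receives classical data through Pauli rotations computes a finite Fourier series, whose frequencies are set by the encoding gates~\cite{Vidal,Schuld}. Shin, Teo and Jeong~\cite{Shin} showed that $N$ gates with weights $1,3,\ldots,3^{N-1}$ generate $3^N$ consecutive frequencies, the largest number possible. Related spectra were studied in~\cite{Peters}. A model of dimension $K^M$, with $K=2d+1$ frequencies for each of $M$ variables, can thus be built from $O(\log K^M)$ encoding gates.

Expressing a function also requires the right Fourier coefficients, and Ref.~\cite{Shin} closes by pointing to their coverage as the remaining issue. Its benchmark is the convex body $C_{K^M}$ of all degree-$d$ series bounded by one. Even unlimited trainable blocks may miss most of this body, because the encoding constrains the coefficients that a bounded observable can produce~\cite{Mhiri,Sulimov}. Shrinking the target by a small factor $a$ removes the constraint, but multiplies the number of measurement shots by $a^{-2}$. How many encoding gates does it take to cover $C_{K^M}$ at an amplitude that can be measured?

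For $M=1$, quantum signal processing (QSP)~\cite{Low,Motlagh} covers the whole body with $d$ gates of unit weight~\cite{Yu}. In QSP, weighted gates correspond to queries to powers of the signal. Laneve~\cite{Laneve} characterized the states produced by one layer of such queries and left several layers open. Alase's interpolation circuit~\cite{Alase} can be run with $O(\log d)$ power queries and implements any bounded polynomial at amplitude $1/\sqrt2$. Recovering the lost factor by amplitude amplification would mean repeating the circuit. Multivariate QSP with unit-weight queries is studied in~\cite{LowM,Jing,Commuting}. A polynomial lower bound on the degree says little about weighted gates, since one such gate can have arbitrarily high degree.

In this article, we answer the question in both the univariate and the multivariate case. For $M=1$, we show that $\lceil\log_2d\rceil+1$ gates cover $C_K$ exactly at amplitude one, and we fix the power-query complexity of exact QSP up to an additive constant. Our main result is that this economy is lost when there are many variables. The optimal gate count is $\Theta(M\log(Md))$ for every amplitude between $\E^{-\sqrt M}$ and $1/2$, so $O(\log K^M)$ gates do not suffice for any architecture. For the parallel architecture of~\cite{Shin}, we determine the count per variable up to an additive constant.

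\section{Pauli-encoded models and their output amplitude}

We identify $C_{K^M}$ with the set of real trigonometric polynomials $F(x_1,\ldots,x_M)$ of degree at most $d\geq1$ in each variable that satisfy $|F|\leq1$. A \emph{model} starts from a fixed state on any number of qubits. It applies arbitrary data-independent unitaries and encoding gates $\E^{-\I\beta x_mZ/2}$, in any order and with any real weights $\beta$. Its output is
\begin{equation}
\fQ(\bm x)=\bra{\Psi(\bm x)}O\ket{\Psi(\bm x)}\,,\qquad\|O\|\leq1\,.
\end{equation}
One ancilla turns any such observable into a Pauli-$Z$ readout. Data-independent noise and intermediate measurements are included by dilation. The model is \emph{parallel} if all encoding gates act on distinct qubits in a single layer.

Suppose that $x_m$ enters $N_m$ gates. Let $\Lambda_m$ be the set of sums $\sum_n\pm\beta_{mn}/2$ of their weights, so that $|\Lambda_m|\leq2^{N_m}$. Expanding every gate in its eigenbasis gives
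\begin{equation}
\ket{\Psi(\bm x)}=\sum_{\bm\lambda\in\Lambda}\E^{\I\bm\lambda\cdot\bm x}\ket{v_{\bm\lambda}}\,,\quad\Lambda=\Lambda_1\times\cdots\times\Lambda_M\,.
\label{eq:state}
\end{equation}
The components $g_j$ of $(1-O)^{1/2}\ket{\Psi(\bm x)}$ are exponential sums with frequencies in $\Lambda$, and
\begin{equation}
1-\fQ=\sum_j|g_j|^2\,.
\label{eq:sos}
\end{equation}

The model \emph{expresses $F$ with amplitude} $a>0$ if $\fQ=aF$ on $[0,2\pi)^M$. Distinct exponentials are linearly independent on any open set, so this is an identity of coefficients. The frequencies of $\fQ$ in $x_m$ lie in $\Lambda_m-\Lambda_m$, which has at most $3^{N_m}$ elements. A target with no vanishing coefficient therefore needs
\begin{equation}
N_m\geq\log_3(2d+1)
\label{eq:count}
\end{equation}
at any amplitude. This is the counting bound of~\cite{Vidal,Shin}.

\section{Exact universality in one variable}
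\label{sec:one}

\begin{theorem}
\label{thm:one}
Let $M=1$ and $n=\lceil\log_2d\rceil$.

(a) Every $F\in C_K$ is expressed with amplitude one by a circuit on $n+2$ qubits with $n+1$ encoding gates, of weights $1,2,\ldots,2^n$, in at most two layers. It uses $O(d)$ other single-qubit and CNOT gates and a Pauli-$Z$ readout.

(b) If $N$ gates with fixed weights express every $F\in C_K$ with amplitude one, then $N\geq\lfloor\log_2d\rfloor+1$. If the weights may depend on $F$, then $2^N+N\geq d$.
\end{theorem}

We prove (a) here and (b) in Appendix~\ref{app:one}. The construction combines two known devices: the pseudocirculant form of a blocked digital filter~\cite{Vaidyanathan}, and a catalyst state that trades several rotations for one rotation by a larger angle~\cite{Gidney}.

Put $z=\E^{\I x}$ and $D=2^n\geq d$. By the Fej\'er--Riesz theorem, there are polynomials $P,Q$ of degree at most $d$ with $|P|^2=(1+F)/2$ and $|Q|^2=(1-F)/2$ on the unit circle. There, the matrix polynomial
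\begin{equation}
U(z)=\begin{pmatrix}P&-z^d\,\overline Q\\Q&z^d\,\overline P\end{pmatrix}=\sum_{j=0}^dU_jz^j
\label{eq:U}
\end{equation}
is unitary, and measuring $Z$ on $U(z)\ket0$ gives $F$.

Up to a global phase, an encoding gate of weight $k$ is $\mathrm{diag}(1,z^k)$. The first $n$ gates therefore prepare
\begin{equation}
\ket{\gamma(z)}=D^{-1/2}\sum_{k=0}^{D-1}z^k\ket k\,.
\end{equation}
For $|u|=1$, define the unitary twisted shift $T_u$ by $T_u\ket k=\ket{k-1}$ for $k\geq1$ and $T_u\ket0=u\ket{D-1}$. It satisfies $T_{z^D}\ket{\gamma(z)}=z\ket{\gamma(z)}$ exactly. Hence $W_u=\sum_jT_u^j\otimes U_j$ obeys
\begin{equation}
W_{z^D}\ket{\gamma(z)}\ket\xi=\ket{\gamma(z)}\,U(z)\ket\xi
\label{eq:cat}
\end{equation}
for every $\ket\xi$.

It remains to implement $W_u$ with one encoding gate. Diagonalizing $T_u$ shows that $W_u$ is unitary whenever $|u|=1$. A shift by $j\leq D$ steps crosses the boundary at most once, so $W_u=A+uB$ for fixed matrices $A,B$. Unitarity for all $u$ forces $A^\dag B=0$ and $A^\dag A+B^\dag B=1$. With $\Pi=B^\dag B$, we get
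\begin{equation}
W_u=W_1\,(1-\Pi+u\Pi)\,.
\end{equation}
The Hermitian operator $1-2\Pi=W_1^\dag W_{-1}$ is unitary, so $\Pi$ is a projector. A controlled $W_1^\dag W_{-1}$ between two Hadamard gates writes the eigenvalue of $\Pi$ into an ancilla. We apply the encoding gate of weight $D$ to that ancilla, erase it in the same way, and apply $W_1$. This realizes~\eqref{eq:cat}.

For the gate count, note that
\begin{equation}
W_{\pm1}=\sum_{\zeta^D=\pm1}\ket{\gamma(\zeta)}\bra{\gamma(\zeta)}\otimes U(\zeta)\,.
\end{equation}
Both are uniformly controlled single-qubit gates, conjugated by a Fourier transform and single-qubit phases. They and their controlled versions cost $O(D)=O(d)$ elementary gates~\cite{Mottonen}. This proves (a).

\section{Optimal signal processing with power queries}

Equation~\eqref{eq:cat} leaves the first register unentangled with the second, so the construction also works coherently. A \emph{power query} to a unitary $V$ is a controlled $V^k$, for any integer $k$. A circuit made of power queries and fixed unitaries on ancillas \emph{implements} a polynomial $P$ if, for every $V$, its block with all ancillas in $\ket0$ equals $P(V)$.

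\begin{theorem}
\label{thm:qsp}
Every polynomial $P$ of degree at most $d$ with $|P|\leq1$ on the unit circle can be implemented with $2\lceil\log_2d\rceil+1$ power queries. Some such $P$ needs more than $2\log_2d-5$ power queries, whatever exponents are used.
\end{theorem}

For the upper bound, complete $P$ to~\eqref{eq:U} and apply the circuit of Sec.~\ref{sec:one} on each eigenspace of $V$. Then return $\ket{\gamma(z)}$ to $\ket0$ with $n$ inverse queries. The same proof implements any unitary-valued matrix polynomial of degree at most $d$. The absolute values of the exponents sum to less than $6d$, so the cost in ordinary queries stays linear.

The lower bound is proved in Appendix~\ref{app:one}. Logarithmic lower bounds for power queries were known for phase estimation~\cite{Bessen}. Theorems~\ref{thm:one} and~\ref{thm:qsp} show that applying a polynomial coherently costs twice as much as producing it as an expectation value.

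\section{The cost of many variables}

\subsection{Parallel models}

\begin{theorem}
\label{thm:par}
(a) If $\eta=\pi^2d^2/(2\cdot4^N)<1$, then a parallel model with weights $1,2,\ldots,2^{N-1}$ for each variable expresses every $F\in C_{K^M}$ with amplitude $(1-\eta)^M$.

(b) There is an $F\in C_{K^M}$ such that any parallel model with at most $N$ gates per variable that expresses $F$ with amplitude $a$ satisfies both
\begin{align}
a&\leq10\exp\!\left(-M\min\left\{\frac1{16},\frac{d^2}{4^{N+4}}\right\}\right),\label{eq:par1}\\
a&\leq10\,(2^{N+1}/d)^{M/4}\,.\label{eq:par2}
\end{align}
For integer weights, the same bounds hold whenever the root-mean-square value of $\fQ-aF$ on $[0,2\pi)^M$ is at most $a/4$.
\end{theorem}

The proof is in Appendix~\ref{app:par}. Part (a) gives amplitude at least $1/2$ once $2^N\geq\pi d\sqrt M$. Conversely, amplitude $1/2$ forces $2^N=\Omega(d\sqrt M)$, by~\eqref{eq:par1} for $M\geq48$ and by~\eqref{eq:par2} for $M<48$. The optimal number of gates per variable at this amplitude is therefore
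\begin{equation}
N=\log_2d+\tfrac12\log_2M+O(1)\,.
\label{eq:law}
\end{equation}

\subsection{Arbitrary circuits}

The term $\frac12\log_2M$ arises because each variable loses a little amplitude and the losses multiply. In Theorem~\ref{thm:one}, a second encoding layer removed the loss entirely. One might expect deep circuits to do the same for every variable. They cannot.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C,D_0>0$ with the following property. For all $M\geq6$ and $D\geq D_0$, there is an $F\in C_{3^M}$, that is, of degree one, such that every model with at most $(M/24)\log_2D$ encoding gates in total obeys both statements below.

(a) If it expresses $F$ with amplitude $a$, then $a\leq\exp(-cM/D^{44})$.

(b) If its weights are integers and $M\geq CD^{44}$, then $\max_{\bm x}|\fQ-F/2|\geq\exp(-CD^{44})$.
\end{theorem}

The target is fixed before the model. The weights, their allocation to variables and the order of the gates may all be tailored to it.

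\begin{corollary}
\label{cor:main}
Let $\E^{-\sqrt M}\leq a\leq1/2$. The least number of encoding gates that suffices to express each $F\in C_{K^M}$ with amplitude $a$ is $\Theta(M\log(2Md))$, with absolute constants.
\end{corollary}

Indeed, Theorem~\ref{thm:par}(a) gives the upper bound after rescaling the observable. For large $M$, Theorem~\ref{thm:main}(a) with $D^{44}=c\sqrt M/2$ gives the lower bound $\Omega(M\log M)$. Equation~\eqref{eq:count} gives $\Omega(M\log(2d))$ for all $M$. The larger of the two has the stated order. Similarly, part (b) shows that integer-weight models need $\Omega(M\log\min\{M,\log(1/\epsilon)\})$ gates to reach uniform error $\epsilon$ at amplitude $1/2$, when $M$ and $1/\epsilon$ are large.

To prove Theorem~\ref{thm:main}, we use only~\eqref{eq:sos}. Sums of squares are a known tool for query lower bounds~\cite{Kaniewski}, and sums of squares with few frequencies were studied in~\cite{Fawzi}. The difficulty here is that the gate count limits the number of frequencies but not their size. The following lemma, proved in Appendix~\ref{app:six}, handles all frequency sets at once. It provides a functional that behaves like an average on the available squares, yet assigns to a function more than its maximum.

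\begin{lemma}
\label{lem:six}
There are absolute constants $D_0\geq2$, $0<c_0\leq1$ and $C_0\geq1$ such that, for every $D\geq D_0$, some $F_D\in C_{3^6}$ with $F_D(\pi,\ldots,\pi)=1$ has the following property. For any sets $\Lambda_1,\ldots,\Lambda_6$ of at most $D$ real numbers each, there is a linear functional $\LL$ on exponential sums, real on real sums, with
\begin{equation}
\LL(1)=1\,,\quad\LL(|g|^2)\geq0\,,\quad\LL(F_D)\geq1+c_0D^{-44}\,,
\end{equation}
where $g$ is any sum with frequencies in $\Lambda_1\times\cdots\times\Lambda_6$. On sums with integer frequencies, $\LL$ is given by a signed measure of total variation at most $C_0$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:main}.} Form $\lfloor M/6\rfloor\geq M/12$ disjoint blocks of six variables, and let $F$ be the product of $F_D$ over the blocks. Call a block light if it receives at most $\log_2D$ gates. At least $M/24$ blocks are light, and their variables have $|\Lambda_m|\leq D$.

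Choose $b$ light blocks and give each its functional from Lemma~\ref{lem:six}. Evaluate all other variables at $\pi$. Let $\LL_*$ be the tensor product of these functionals. Since $\Lambda$ is a product set, the matrix $[\LL_*(\E^{\I(\bm\lambda-\bm\lambda')\cdot\bm x})]_{\bm\lambda,\bm\lambda'\in\Lambda}$ is a tensor product of positive semidefinite matrices. By~\eqref{eq:sos}, and with $\delta=c_0D^{-44}$,
\begin{equation}
\LL_*(\fQ)\leq1\,,\qquad\LL_*(F)\geq(1+\delta)^b\,.
\end{equation}
Taking all light blocks gives $a\leq(1+\delta)^{-M/24}$, which proves (a). For (b), take $b=\lceil2/\delta\rceil$, which is possible if $C$ is large enough. Then $\LL_*(F/2-\fQ)\geq1/2$. As $\LL_*$ has total variation at most $C_0^b$, the error is at least $C_0^{-b}/2$. \hfill$\square$

\section{Discussions}

For one variable, exponential encoding delivers all that could be asked of it. With binary weights and a second layer, it covers the same functions as single-qubit QSP, at the same amplitude and the same order of total gate count, with exponentially fewer encoding gates.

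With several variables there is a cost that frequency counting does not detect. By Lemma~\ref{lem:six}, no fixed number of gates covers even $C_{3^6}$ at amplitude one. For $M$ variables, a bounded number of gates per variable leads to an exponential shot overhead on some targets, and $\Theta(\log M)$ gates per variable are needed to avoid it. These multivariate lower bounds depend on the encoding only through the sizes $|\Lambda_m|$. They therefore also cover the nonlocal generators mentioned in~\cite{Shin}, with the number of distinct eigenvalue sums in place of $2^{N_m}$.

Our results concern coverage of the whole function class and make no claim about training. The exponent 44 is not optimized, and we do not know whether deep circuits can lower the coefficient $\frac12$ in~\eqref{eq:law}. Constant error is covered for parallel models, but remains open for deep ones. Gates that encode linear combinations of variables are also outside our multivariate bounds, because their frequency set is not a product.

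\appendix

\section{Lower bounds for one variable}
\label{app:one}

\subsection{Proof of Theorem~\ref{thm:one}(b)}

For points $x_1,\ldots,x_q\in[0,2\pi)$ with $q\leq d$, the target
\begin{equation}
F(x)=1-\prod_{j=1}^q\sin^2\frac{x-x_j}2
\end{equation}
lies in $C_K$. If $\fQ=F$, then~\eqref{eq:sos} supplies a nonzero sum $g$, with frequencies in $\Lambda$, that vanishes at every $x_j$.

Suppose that the weights are fixed and $|\Lambda|\leq d$. By linear independence, we can choose $q=|\Lambda|$ points at which the matrix $[\E^{\I\lambda x_j}]$ is invertible. No such $g$ then exists. Hence $2^N\geq d+1$, which is the first claim.

Now let the weights vary, and take $q=d$. Since $\Lambda=-\Lambda$, we may pass to a real or imaginary part and assume that $g$ is real. Then
\begin{equation}
g(x)=\sum_{\bm\sigma\in\{\pm1\}^N}c_{\bm\sigma}\left(\cos\frac{\bm\sigma\cdot\bm\beta\,x}2+\sin\frac{\bm\sigma\cdot\bm\beta\,x}2\right)
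\end{equation}
for some $(\bm c,\bm\beta)\in\mathbb R^{2^N+N}$. As $g$ is analytic and nonzero, each $x_j$ is a simple zero of $g$ or of one of its derivatives. By the implicit function theorem, all attainable tuples $(x_1,\ldots,x_d)$ lie in countably many smooth images of open subsets of $\mathbb R^{2^N+N}$. These have measure zero in $\mathbb R^d$ unless $2^N+N\geq d$.

\subsection{Lower bound in Theorem~\ref{thm:qsp}}

Let $q=\lfloor d/2\rfloor+1$, and let $\zeta_1,\ldots,\zeta_q$ be the $q$th roots of unity. On the unit circle, the Fej\'er kernels $\kappa_j(z)=|q^{-1}\sum_{k=0}^{q-1}(z/\zeta_j)^k|^2$ sum to one and satisfy $\kappa_j(\zeta_i)=\delta_{ij}$. For any unimodular $s_1,\ldots,s_q$, the polynomial
\begin{equation}
P(z)=\sum_js_j\,(z/\zeta_j)^{q-1}\kappa_j(z)
\end{equation}
thus has degree at most $d$, is bounded by one, and obeys $P(\zeta_j)=s_j$.

Suppose that $N$ queries implement each of these polynomials. Take $V=z$ and cut the circuit after $\lceil N/2\rceil$ queries. Then $P(z)=\langle\phi(z)|\psi(z)\rangle$ for unit vectors $\psi$ and $\phi$, which are Laurent polynomials with at most $D_1=2^{\lceil N/2\rceil}$ and $D_2=2^{\lfloor N/2\rfloor}$ exponents. Since $|s_j|=1$, we have $\psi(\zeta_j)=s_j\phi(\zeta_j)$. Choosing a vector $e$ that is orthogonal to no $\phi(\zeta_j)$ gives
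\begin{equation}
s_j=\frac{\langle e|\psi(\zeta_j)\rangle}{\langle e|\phi(\zeta_j)\rangle}\,,\qquad j=1,\ldots,q\,.
\end{equation}
For fixed exponents, these are $q$ rational functions of at most $D_1+D_2$ complex coefficients. If $D_1+D_2<q$, they satisfy a nonzero polynomial relation, which holds only on a null subset of the torus of all $(s_j)$. There are countably many choices of exponents, so some $(s_j)$ is missed. Therefore $(3/\sqrt2)\,2^{N/2}\geq D_1+D_2>d/2$, and $N>2\log_2d-\log_218$.

\section{Parallel models}
\label{app:par}

In this appendix, $D=2^N$ and integrals use the normalized measure on the torus.

\subsection{Proof of Theorem~\ref{thm:par}(a)}

We use the sine state of optimal phase estimation~\cite{Buzek} and invert its smoothing effect, as in kernel proofs for sum-of-squares hierarchies~\cite{Laurent,Bach}. Let $w_k\propto\sin[\pi(k+1)/(D+1)]$, $0\leq k<D$, be a unit vector. The encoding gates turn it into $\sum_kw_k\E^{\I kx_m}\ket k$ for each variable. The function $\kappa(t)=|\sum_kw_k\E^{\I kt}|^2$ is an even probability density with
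\begin{equation}
\int\kappa(t)(1-\cos t)=1-\cos\frac\pi{D+1}\leq\frac{\pi^2}{2D^2}\,.
\end{equation}

Let $\mathcal K_m$ denote convolution with $\kappa$ in $x_m$, and let $G$ have degree at most $d$ in each variable. The average of $G$ at $x_m+t$ and $x_m-t$ is a polynomial of degree at most $d$ in $\cos t$, bounded by $\|G\|_\infty$. By Markov's inequality for polynomial derivatives, it differs from $G(\bm x)$ by at most $d^2(1-\cos t)\|G\|_\infty$. Hence $\|1-\mathcal K_m\|\leq\eta$ on this space, and $\|\mathcal K_m^{-1}\|\leq(1-\eta)^{-1}$.

It follows that $G=(1-\eta)^M\mathcal K_1^{-1}\cdots\mathcal K_M^{-1}F$ is bounded by one. With $\ket{\bm y}=\sum_{\bm k}\E^{\I\bm k\cdot\bm y}\ket{\bm k}$, set $O=\int G(\bm y)\ket{\bm y}\bra{\bm y}$. Since $\int\ket{\bm y}\bra{\bm y}=1$, we have $\|O\|\leq1$. The output is $\mathcal K_1\cdots\mathcal K_MG=(1-\eta)^MF$.

\subsection{Proof of Theorem~\ref{thm:par}(b)}

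Let $s$ be the largest power of two with $s\leq d+1$, so that $s\geq2$ and $s>d/2$. Put $S=\{0,\ldots,s-1\}^M$. Starting from $(P,Q)=(1,1)$, apply the Rudin--Shapiro step~\cite{Rudin} $(P,Q)\mapsto(P+uQ,P-uQ)$ once for each $u=\E^{\I2^ix_m}$ with $0\leq i<\log_2s$ and $1\leq m\leq M$. The final $P$ has coefficients $\pm1$ on $S$, and $|P|^2+|Q|^2=2s^M$. Thus $F=\mathrm{Re}\,P/\sqrt{2s^M}$ lies in $C_{K^M}$, and $|\widehat F(\bm k)|\geq(8s^M)^{-1/2}$ on $S$. Under either hypothesis of the theorem, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{\bm k\in S}|\widehat{\fQ}(\bm k)|\geq a\,s^{M/2}\left(\frac1{\sqrt8}-\frac14\right)\geq\frac a{10}\,s^{M/2}\,.
\label{eq:flat}
\end{equation}

In a parallel model, the vectors in~\eqref{eq:state} are orthogonal. Let $w_{\bm\lambda}=\|v_{\bm\lambda}\|$, extended by zero outside $\Lambda$, so that $\sum w_{\bm\lambda}^2=1$. Let $O_{\bm\lambda\bm\lambda'}$ be the matrix of $O$ between the normalized nonzero vectors. Then $\widehat{\fQ}(\bm k)=\sum_{\bm\lambda}w_{\bm\lambda}w_{\bm\lambda+\bm k}O_{\bm\lambda,\bm\lambda+\bm k}$. The rows and columns of this matrix have norm at most one, so
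\begin{equation}
\sum_{\bm\lambda,\bm\lambda'}w_{\bm\lambda}w_{\bm\lambda'}|O_{\bm\lambda\bm\lambda'}|^2\leq\sum_{\bm\lambda,\bm\lambda'}\frac{w_{\bm\lambda}^2+w_{\bm\lambda'}^2}2|O_{\bm\lambda\bm\lambda'}|^2\leq1\,.
\end{equation}
Combining this with~\eqref{eq:flat} by Cauchy--Schwarz, we obtain
\begin{equation}
\frac{a^2}{100}\leq s^{-M}\sum_{\bm k\in S}\sum_{\bm\lambda}w_{\bm\lambda}w_{\bm\lambda+\bm k}\leq\prod_{m=1}^M\|A_m\|\,.
\label{eq:prod}
\end{equation}
Here $A_m$ is the compression to $\ell^2(\Lambda_m)$ of the average $A$ of the shifts by $0,1,\ldots,s-1$.

The operator $A$ preserves each coset of $\mathbb Z$. It therefore suffices to bound $\|Ah\|$ for a unit vector $h$ supported on at most $D$ integers. Its Fourier transform satisfies $|\widehat h|^2\leq D$, and
\begin{equation}
\|Ah\|^2=\int|\widehat h(t)|^2\chi(t)\,,\quad\chi(t)=\prod_{0\leq i<\log_2s}\cos^2\frac{2^it}2\,.
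\end{equation}
Since $\int\chi=1/s$, we get $\|A_m\|^2\leq D/s$, and~\eqref{eq:par2} follows from~\eqref{eq:prod}.

Next, at most half the mass of $|\widehat h|^2$ lies in $|t|<\pi/(2D)$. Let $\pi/(2D)\leq|t|\leq\pi$ and $\alpha=\min\{\pi/4,\pi s/(8D)\}$. Either the largest angle $s|t|/4$ in $\chi$ lies in $[\alpha,\pi/2]$, or an earlier angle lies in $(\pi/4,\pi/2]$. In both cases $\chi(t)\leq\cos^2\alpha$. Using $\sin^2\alpha\geq8\alpha^2/\pi^2$, we find
\begin{equation}
\|A_m\|^2\leq1-\frac{\sin^2\alpha}2\leq1-\min\left\{\frac14,\frac{s^2}{16D^2}\right\}.
\end{equation}
Together with~\eqref{eq:prod} and $s>d/2$, this proves~\eqref{eq:par1}.

\section{Proof of Lemma~\ref{lem:six}}
\label{app:six}

We place a small copy of a nonnegative polynomial that is not a sum of squares next to a curved submanifold of the torus. Low frequencies see this copy only through their Taylor polynomials. Rescaling such a polynomial is a known way to defeat bounded degree~\cite{Reznick}. The curvature lets us deal with high frequencies as well, by averaging them away.

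\subsection{A fixed signed measure}

The Choi--Lam polynomial~\cite{Choi}
\begin{equation}
H(\bm v)=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+1-4v_1v_2v_3
\end{equation}
is not a sum of squares of polynomials. Indeed, its Newton polytope allows only the monomials $1,v_1v_2,v_2v_3,v_3v_1$ in the squared polynomials, and no two of these multiply to $v_1v_2v_3$.

The sums of squares of real polynomials of degree at most 50 form a closed convex cone, because no nonzero positive semidefinite Gram matrix represents the zero polynomial. Some linear functional is therefore nonnegative on this cone and negative on $H$. After adding a small multiple of a point evaluation, we may normalize its value on the constant $1$. Any functional on polynomials of degree at most 100 is a finite combination of point evaluations. We thus obtain a finitely supported real signed measure $\nu$ on $\mathbb R^3$ and a number $\gamma>0$ with
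\begin{equation}
\nu(1)=1\,,\quad\nu(|q|^2)\geq0\,,\quad\nu(H)=-2\gamma\,,
\label{eq:nu}
\end{equation}
for all complex polynomials $q$ of degree at most 50. This measure is fixed from now on. No implied constant below depends on $D$ or on the frequency sets.

\subsection{The target function}

Name the six variables $\theta_i,\varphi_i$, with $i=1,2,3$, and put $r=D^{-11}$. Define
\begin{align}
\ell_i&=\sin\frac{\theta_i}2\cos\frac{\varphi_i}2-2\cos\frac{\theta_i}2\sin\frac{\varphi_i}2\,,\nonumber\\
h_i&=\cos\frac{\theta_i}2\cos\frac{\varphi_i}2\,,\nonumber\\
p&=\ell_1^2\ell_2^2h_3^2+\ell_2^2\ell_3^2h_1^2+\ell_3^2\ell_1^2h_2^2\nonumber\\
&\quad+r^4h_1^2h_2^2h_3^2-4r\,\ell_1\ell_2\ell_3h_1h_2h_3\,.
\end{align}
Every term is a quadratic form in the sine and cosine of each half angle. Hence $p$ is a trigonometric polynomial of degree at most one in each variable. The arithmetic--geometric mean inequality for the first four terms gives $p\geq0$. From $|\ell_i|\leq2$ and $|h_i|\leq1$, we get $p\leq81$. Also, $p(\pi,\ldots,\pi)=0$. We take
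\begin{equation}
F_D=1-p/81\,.
\end{equation}

For $0\leq\varphi<\pi$, let $\Theta(\varphi)=2\arctan[2\tan(\varphi/2)]$. Then
\begin{equation}
\ell_i=\sqrt{1+3\sin^2(\varphi_i/2)}\;\sin\frac{\theta_i-\Theta(\varphi_i)}2\,.
\end{equation}
Let $J=[\varphi_0,2\varphi_0]$ for a small $\varphi_0>0$. For $\bm\varphi\in J^3$ and $\bm v\in\mathrm{supp}\,\nu$, write $X(\bm\varphi,\bm v)$ for the point with coordinates $\varphi_i$ and $\theta_i=\Theta(\varphi_i)+2rv_i$. At this point $\ell_i=r[v_i+O(\varphi_0+r)]$ and $h_i=1+O(\varphi_0+r)$, so $p=r^4[H(\bm v)+O(\varphi_0+r)]$. We fix $\varphi_0$ so small that, for all large $D$ and all $\bm\varphi\in J^3$,
\begin{equation}
\int p(X(\bm\varphi,\bm v))\,\mathrm d\nu(\bm v)\leq-\gamma r^4=-\gamma D^{-44}\,.
\label{eq:neg}
\end{equation}
Since $\Theta'(\varphi)=4/(5-3\cos\varphi)$, there is a constant $c_1>0$ with $|\Theta''|\geq c_1$ on $J$.

\subsection{Removing large frequency differences}

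Fix $i$. Let $k$ be a difference of two allowed frequencies of $\theta_i$, and let $k'$ be one of $\varphi_i$. We construct a probability measure $\mu_i$ on $J$ such that, for all these pairs,
\begin{equation}
\left|\int\E^{\I[k\Theta(\varphi)+k'\varphi]}\,\mathrm d\mu_i(\varphi)\right|=O(D^{-51})\quad\text{if }|k|>D^9\,.
\label{eq:decay}
\end{equation}

There are at most $D^4$ pairs with $|k|>D^9$. For each, the strictly monotone function $k\Theta'+k'$ has at most one zero in $J$. Some open subinterval of $J$ of length $3w$, with $w=|J|/[3(D^4+1)]$, contains none of these zeros. On its middle third $[\varphi_*,\varphi_*+w]$, we have $|k\Theta'+k'|\geq c_1|k|w$ for every such pair.

Let $\mu_i$ be the law of $\varphi_*+wt$, where $t$ has a fixed smooth density with compact support in $(0,1)$. As a function of $t$, the phase $\Phi$ in~\eqref{eq:decay} satisfies
\begin{equation}
|\Phi'|\geq c_1|k|w^2\,,\quad|\Phi^{(j)}|=O(|k|w^2)\quad(2\leq j\leq52)\,.
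\end{equation}
For $|k|>D^9$, we have $|k|w^2=\Omega(D)$. Thus $1/\Phi'$ and its first 51 derivatives are $O(1/D)$. Integrating by parts 51 times proves~\eqref{eq:decay}.

\subsection{Positivity on squares}

With $\mu=\mu_1\otimes\mu_2\otimes\mu_3$, define
\begin{equation}
\LL_0(G)=\iint G(X(\bm\varphi,\bm v))\,\mathrm d\nu(\bm v)\,\mathrm d\mu(\bm\varphi)\,.
\end{equation}
Then $\LL_0(1)=1$, and $\LL_0(p)\leq-\gamma D^{-44}$ by~\eqref{eq:neg}. Let $g$ have frequencies in the given product set. Write $\|g\|_1$ and $\|g\|_2$ for the norms of its coefficient vector, so that $\|g\|_1^2\leq D^6\|g\|_2^2$.

Split the frequencies of each $\theta_i$ into clusters by cutting at every gap longer than $D^9$. Each cluster has diameter at most $D^{10}$. Decompose $g=\sum_\tau g_\tau$ according to the triple $\tau$ of clusters that contains the three $\theta$ frequencies.

Consider first the products $g_\tau\overline{g_{\tau'}}$ with $\tau\neq\tau'$. Each exponential in them has a $\theta_i$ frequency larger than $D^9$ in absolute value, for some $i$. Its value under $\LL_0$ factors into a bounded integral over $\nu$ and three integrals over the $\mu_i$, one of which obeys~\eqref{eq:decay}. Together, these products contribute $O(D^{-51})\|g\|_1^2$.

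Now consider a single $\tau$, and choose a triple $\bm\lambda_\tau$ of $\theta$ frequencies in it. Fix $\bm\varphi$. As a function of $\bm v$, the sum $\E^{-2\I r\bm\lambda_\tau\cdot\bm v}g_\tau(X(\bm\varphi,\bm v))$ has frequencies of size $O(rD^{10})=O(1/D)$. On the support of $\nu$, it differs from its Taylor polynomial of degree 50 by $O(D^{-51})\|g_\tau\|_1$. By~\eqref{eq:nu},
\begin{equation}
\int|g_\tau(X(\bm\varphi,\bm v))|^2\,\mathrm d\nu(\bm v)\geq-O(D^{-51})\|g_\tau\|_1^2\,.
\end{equation}
We integrate over $\mu$, sum over $\tau$ and add the cross terms. For an absolute constant $C_1$, this gives
\begin{equation}
\LL_0(|g|^2)\geq-\varepsilon\|g\|_2^2\,,\qquad\varepsilon=C_1D^{-45}\,.
\end{equation}

Finally, let $\mathcal M(G)$ be the zero-frequency coefficient of $G$. It satisfies $\mathcal M(|g|^2)=\|g\|_2^2$ and $\mathcal M(p)\leq81$. The functional
\begin{equation}
\LL=\frac{\LL_0+\varepsilon\mathcal M}{1+\varepsilon}
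\end{equation}
has $\LL(1)=1$ and $\LL(|g|^2)\geq0$. For large $D$,
\begin{equation}
\LL(p)\leq\frac{-\gamma D^{-44}+81C_1D^{-45}}{1+\varepsilon}\leq-\frac\gamma2D^{-44}\,,
\end{equation}
so $\LL(F_D)\geq1+\gamma D^{-44}/162$. On sums with integer frequencies, $\mathcal M$ is the uniform average over the torus. There, the total variation of $\LL$ is at most that of $\nu$. This proves Lemma~\ref{lem:six}.

\end{document}
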